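# Value estimation is at most polylogarithmically easier than policy learning for every deterministic policy class on a well-sampled discrete alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare estimating the best value attainable in a policy class with learning a policy that attains it. Treatment and outcome are binary. The covariate has $d$ cells with known masses and known propensities, overlap is fixed, and each occupied cell has expected count at least one. When every allocation is allowed, value estimation is known to need fewer records by a factor of order $\log d$. We prove that no class of deterministic policies permits more than a fixed power of this logarithm. For every such class, every vector of masses and every budget, the minimax root-mean-square error equals the Gaussian width of the feasible policies plus $n^{-1/2}$, up to powers of $\log d$. The plug-in budget-value curve is therefore minimax up to such powers. The lower bound assumes nothing about the structure of the class.

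## 1 Introduction

A planner may want to know what targeting is worth before collecting enough data to target well. The source paper [S] shows that this is possible to a limited extent. With $n$ records and $d$ covariate cells, the best value under a treatment capacity can be estimated with squared error of order $d/(n\log d)$. The squared regret of learning the allocation is of order $d/n$.

That result concerns a planner who is constrained only by capacity. Actual programs also impose eligibility formulas, quotas, priority orders or matching constraints. Such structure might make the value far cheaper to estimate than the policy. This does happen for smooth feasible sets. For the Euclidean ball in unit Gaussian noise, the optimal value is estimable with error of order $d^{1/4}$, whereas the plug-in error is of order $d^{1/2}$ [Collier et al., 2017].

Theorem 1 rules out such a gain for deterministic policies. Suppose that masses and propensities are known, overlap is fixed, and each occupied cell has expected count at least one. Then for **every** class $\Pi\subseteq\{0,1\}^d$ containing the no-treatment policy, and every budget,

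$$
\text{minimax error for the optimal value}\ \gtrsim\ \frac{\text{minimax regret}}{\log^{C}(ed)},
$$

where $C$ is universal. No bias correction improves the worst-case error of the maximized empirical value by more than a power of $\log d$. By [S], some power is necessary.

The usual lower bounds for large alphabets draw cell effects independently from two priors with matching moments. A general class offers no product structure for this argument. We prove a dichotomy instead. Either nearly optimal policies vary in few directions, and their binary form then yields many small blocks of cells on which independent priors work. Or they vary in very many directions, and one of them can then be made much worse without improving any competitor. The second case yields dependent priors with matching moments.

Section 2 discusses earlier work, Section 3 defines the problem, Section 4 states the results, and Section 5 discusses their limits. The appendices contain the proofs.

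## 2 Related work

Kitagawa and Tetenov [2018] and Athey and Wager [2021] bound the regret of learned policies. Andrews et al. [2024] study inference on the value of a selected policy. Bastani et al. [2026] compare learning an optimal policy with finding or detecting an improvement. Our target, as in [S], is the population optimum.

Kong and Valiant [2018], Kong et al. [2020] and Lee et al. [2023] obtain polynomial savings for value estimation in linear models. They restrict the outcome regression, which we leave unrestricted.

The comparison of testing with learning goes back to Goldreich et al. [1998]. The closest published comparison for an arbitrary class under a fixed distribution is due to Kothari and Livni [2018]. They turn an $m$-sample test for correlation with the class into a learner using $O(m^3)$ samples at fixed accuracy. Blais et al. [2021] obtain nearly linear bounds from shattered sets, with the distribution chosen adversarially. Here both the class and the distribution are given, and the loss is polylogarithmic.

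The proof borrows several ideas.

- Moment matching with independent coordinates is due to Lepski et al. [1999], Cai and Low [2011], and Wu and Yang [2016]. Lemma 4 is an instance.
- Lemma 2 uses the envelope description of maximal correlation in Anantharam et al. [2013].
- Iterated Poincaré inequalities appear in Fathi [2021] and Liu and Li [2022].
- Lemma 6 uses the stochastic localization of Eldan [2013, 2020].
- The variational problem in Lemma 7 is of the type studied by Rothaus [1981].
- The last steps were suggested by the positivity principle for spin glasses [Talagrand, 2011], although that principle is not used.

## 3 Setup and assumptions

The letters $c,C$ denote positive universal constants that may change between occurrences. A subscript $\epsilon$ permits dependence on overlap. The letter $Z$ denotes a standard Gaussian vector.

**Assumption 1.** (Known design) The records $(X_i,A_i,Y_i)\in[d]\times\{0,1\}^2$, $i\le n$, are independent and identically distributed. Consistency and conditional exchangeability hold. The masses $p_j=P(X=j)$ and the propensities $P(A=1\mid X=j)\in[\epsilon,1-\epsilon]$ are known. The means $\mu_{aj}=E[Y(a)\mid X=j]\in[0,1]$ are unknown and unrestricted.

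**Definition 1.** (Policy class and budget value) Let $\Pi\subseteq\{0,1\}^d$ contain $0$. For $b\in[0,1]$, set

$$
\Pi_b=\Big\{\pi\in\Pi:\sum_jp_j\pi_j\le b\Big\},\qquad W(\pi)=\sum_jp_j\mu_{\pi_j,j},\qquad V_b=\max_{\pi\in\Pi_b}W(\pi).
$$

For $\Pi=\{0,1\}^d$, this is the value in [S] when $b=1$, and also when masses are equal and $bd$ is an integer.

**Definition 2.** (Risks) With suprema over the unknown means and infima over all procedures, set

$$
\mathfrak E_n(b)^2=\inf\sup E(\widehat V-V_b)^2,\qquad
\mathfrak E^{\rm curve}_n(b)^2=\inf\sup E\sup_{0\le t\le b}(\widehat V_t-V_t)^2,
$$

$$
\mathfrak L_n(b)=\inf_{\widehat\pi\in\Pi_b}\sup E\,[V_b-W(\widehat\pi)].
$$

**Definition 3.** (Width and rare mass) Let $F=\{j:np_j\ge1\}$, and set

$$
\mathsf w_n(b)=\frac1{\sqrt n}\,E\max_{\pi\in\Pi_b}\sum_{j\in F}\sqrt{p_j}\,\pi_jZ_j,\qquad r_n=\sum_{j\notin F}p_j .
$$

**Definition 4.** (Plug-in procedures) Let $\phi_{ai}=1\{A_i=a\}Y_i/P(A=a\mid X_i)$ and

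$$
\widehat W(\pi)=\frac1n\sum_i\big[\phi_{0i}+1\{X_i\in F\}\,\pi_{X_i}(\phi_{1i}-\phi_{0i})\big].
$$

The plug-in curve is $t\mapsto\max_{\Pi_t}\widehat W$. The plug-in policy maximizes $\widehat W$ over $\Pi_b$.

## 4 Minimax risk for every policy class

**Theorem 1.** (Width determines the risk) Under Assumption 1, for every $n,d\ge1$, every class $\Pi$ as in Definition 1, and every $b\in[0,1]$,

$$
c\,\frac{\mathsf w_n(b)+n^{-1/2}}{\log^{C}(ed)}\le\mathfrak E_n(b)\le\mathfrak E_n^{\rm curve}(b)\le C_\epsilon\sqrt{\log(ed)}\,\big\{\mathsf w_n(b)+n^{-1/2}\big\}+r_n .
$$

The plug-in curve attains the upper bound. The expected regret of the plug-in policy is at most twice the upper bound.

The lower bound remains valid when masses or propensities are unknown, since that enlarges the model.

**Corollary 1.** (Evaluation versus learning) Suppose also that $np_j\ge1$ in every occupied cell.

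- **(Regret.)** $\mathfrak E_n(b)\ge c_\epsilon\,\mathfrak L_n(b)/\log^C(ed)$.
- **(Sample size.)** With at least $C_\epsilon n\log^C(ed)$ records, the worst-case root risk of the plug-in curve on $[0,b]$ and the worst-case regret of the plug-in policy are both at most $\mathfrak E_n(b)$.
- **(Separated policies.)** If $\Pi_b$ contains $M$ policies that pairwise disagree on mass at least $\delta$, then $\mathfrak E_n(b)^2\ge c\,\delta\log M/[n\log^C(ed)]$.

The mean of an estimator with small variance has small derivatives of all orders. Theorem 1 follows once we show that such a function cannot approximate the optimal value well. Tensor norms below are Hilbert–Schmidt norms.

**Theorem 2.** (Approximation lower bound) Let $K\subset\mathbb R^d$ be nonempty, and put $h(\theta)=\max_{x\in K}\langle\theta,x\rangle$ and $w=Eh(Z)$. Suppose:

- **(Two values.)** Each coordinate takes at most two values on $K$.
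- **(Approximation.)** A polynomial $g$ and a number $R$ satisfy, for all $\theta\in[-1,1]^d$ and $k\ge1$,
$$
|g(\theta)-h(\theta)|\le R,\qquad\|\nabla^kg(\theta)\|^2\le k!\,R^2 .
$$

Then $R\ge c\,w/\log^C(ed)$.

The proof has three parts. Lemma 3 bounds $R$ from below when a nearly optimal point can be made much worse while the average of such points stays nearly optimal. Lemmas 4–6 show that, unless $R$ is already large, a law on $K$ correlates strongly with a Gaussian vector that barely predicts it. This is the only place where two-valued coordinates matter. Lemma 7 and a transport argument turn that Gaussian vector into the perturbation that Lemma 3 requires.

## 5 Discussion and limitations

Theorem 1 reduces the rate of value estimation, up to logarithms, to a Gaussian width. The width can be simulated from the masses and the policy class before any outcome is observed. When no cell is rare, a polynomial saving in worst-case sample size cannot come from the shape of a deterministic class. It requires restrictions on the outcome means or a different sampling design.

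### 5.1 Limitations and future work

The exponent $C$ is large and is not computed. For $\Pi=\{0,1\}^d$, equal masses, $b=1$ and $n\ge d$, the width is $\sqrt{d/(2\pi n)}$. Theorem 1 of [S] then shows that the exponent in our Theorem 1 is at least $1/2$. Whether $1/2$ always suffices is open.

The comparison with regret is informative only when the rare mass $r_n$ is small, so continuous covariates are not covered. The upper bounds use the known design. The results do not cover arbitrary classes of fractional policies. The proofs have not been machine-checked.

# Appendices

## A Supporting lemmas

Let $K,h,w,g,R$ be as in Theorem 2, with $w>0$. Multiplying $K,g,R$ by one positive number preserves the hypotheses. Set

$$
L=\lceil L_0\log(ed)\rceil,\qquad\Omega=[-L,L]^d,\qquad D(\theta,x)=h(\theta)-\langle\theta,x\rangle .
$$

Here $L_0$ is a sufficiently large universal constant. Within the lemmas and the proof of Theorem 2, $c$ and $C$ do not depend on $L_0$.

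The width of a pair $\{x,x'\}$ is $\|x-x'\|/\sqrt{2\pi}$, so $\operatorname{diam}K\le3w$. Hence for $x\in\operatorname{conv}K$, the function $D(\cdot,x)$ is convex, nonnegative and $3w$-Lipschitz.

For random vectors, write $\operatorname{Cov}(X,\xi)=E\langle X-EX,\xi-E\xi\rangle$ and $\operatorname{Var}X=\operatorname{Cov}(X,X)$. Let $I$ denote mutual information and put

$$
\operatorname{mmse}_\xi(s)=E\operatorname{Var}(\xi\mid\sqrt s\,\xi+Z).
$$

Let $\gamma$ be the standard Gaussian law and $\mathcal F(\nu)=\int\|\nabla\log(d\nu/d\gamma)\|^2d\nu$. We use the following published results.

- **(F1)** $I(\xi;\sqrt s\,\xi+Z)=\frac12\int_0^s\operatorname{mmse}_\xi(t)\,dt$. For bounded $\xi$, the integrand is continuous, nonincreasing and at most $d/t$ [Guo et al., 2005].
- **(F2)** $\operatorname{Var}_\gamma f\le E_\gamma\|\nabla f\|^2$ and $W_2^2(\nu,\gamma)\le2\operatorname{KL}(\nu\|\gamma)\le\mathcal F(\nu)$. Poincaré inequalities tensorize [Ledoux, 2001].
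- **(F3)** Suppose an absolutely continuous $\nu$ satisfies $\operatorname{KL}(f\nu\|\nu)\le\int\|\nabla f\|^2/f\,d\nu$ for all smooth Lipschitz densities $f$ bounded away from $0$ and $\infty$. Then $W_2^2(\nu',\nu)\le4\operatorname{KL}(\nu'\|\nu)$ for all $\nu'$ [Otto and Villani, 2000; Bobkov et al., 2001].

We also use symmetrization, the contraction principle and Sudakov's inequality [Ledoux and Talagrand, 1991]. Optimal couplings and maximizers are chosen measurably.

### A.1 Gaussian channels and regular laws

**Lemma 1.** (Channel bounds) Let $\xi$ take values in the convex hull of a finite set of width $w$. For $s>0$ and any random variable $M$,

$$
\operatorname{mmse}_\xi(s)\le\frac w{\sqrt s},\qquad I(\xi;\sqrt s\,\xi+Z)\le w\sqrt s,\qquad E\operatorname{Var}(\xi\mid M)\ge\operatorname{mmse}_\xi(s)-\frac{2I(\xi;M)}s .
$$

*Proof of Lemma 1.* The projection $\widehat\xi$ of $\xi+Z/\sqrt s$ on the convex hull satisfies $\|\widehat\xi-\xi\|^2\le\langle Z,\widehat\xi-\xi\rangle/\sqrt s$. This gives the first bound, and (F1) gives the second. For the third, (F1) and the chain rule give

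$$
\tfrac s2\operatorname{mmse}_\xi(s)\le I(\xi;\sqrt s\,\xi+Z)\le I(\xi;M)+\tfrac s2E\operatorname{Var}(\xi\mid M).\qquad\square
$$

**Definition 5.** (Regular law) A finitely supported $X$ is *$\sigma$-regular* if $\operatorname{Var}E[f(X)\mid X+\sigma Z]\le\frac12\operatorname{Var}f(X)$ for every $f$.

**Lemma 2.** (Regular decomposition) Let $X$ be finitely supported and let $\sigma>0$.

- **(a)** There is a finite-valued $M$ with $I(X;M)\le\operatorname{Var}X/\sigma^2$ such that each conditional law of $X$ given $M$ is $\sigma$-regular.
- **(b)** If $X$ is $\sigma$-regular, then $Y=X+\sigma Z$ satisfies $\operatorname{Var}\varphi(Y)\le2\sigma^2E\|\nabla\varphi(Y)\|^2$.
- **(c)** If $X$ is centered and $1$-regular, then $E\langle u,X\rangle^2\le\|u\|^2$ and $E\langle u,X\rangle^4\le20\|u\|^4$. For $k\ge3$, its cumulant tensors satisfy $\|\kappa_k\|^2\le C_k\operatorname{Var}X$, where $C_k$ depends only on $k$.

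*Proof of Lemma 2.* (a) For laws $\mu$ on the support of $X$, let $J(\mu)=H(\mu)-2I_\mu(X;Y)$, where $H$ is entropy. Among finite mixtures equal to the law of $X$, choose one that maximizes the average of $J$. It exists by continuity and Carathéodory's theorem. Let $M$ be the component label. Comparison with the trivial mixture gives

$$
I(X;M)\le2I(X;Y)\le\operatorname{Var}X/\sigma^2 .
$$

For a component $\mu$ and a $\mu$-centered $f$, splitting $\mu$ into $(1\pm tf)\mu$ cannot increase the average. Hence

$$
0\ge\frac{d^2}{dt^2}J\big((1+tf)\mu\big)\Big|_{t=0}=-\operatorname{Var}_\mu f(X)+2\operatorname{Var}_\mu E[f(X)\mid Y].
$$

(b) Put $f(X)=E[\varphi(Y)\mid X]$. Then

$$
\operatorname{Var}f=\operatorname{Cov}(E[f\mid Y],\varphi)\le\big(\tfrac12\operatorname{Var}f\,\operatorname{Var}\varphi\big)^{1/2},
$$

so $\operatorname{Var}f\le\frac12\operatorname{Var}\varphi$. Conditioning on $X$ and using (F2) gives $\operatorname{Var}\varphi\le\sigma^2E\|\nabla\varphi\|^2+\frac12\operatorname{Var}\varphi$.

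(c) The moment bounds follow from (b) applied to $\langle u,y\rangle$ and its square, together with Jensen's inequality.

Let $\Lambda$ be the cumulant generating function of $Y$. For a symmetric tensor $T$ of order $k-1$, define

$$
f(y)=\big\langle T,\nabla_z^{k-1}e^{\langle z,y\rangle-\Lambda(z)}\big\rangle\big|_{z=0}.
$$

Then $E\nabla^if(Y)=0$ for $0\le i\le k-2$, $\nabla^{k-1}f=(k-1)!\,T$, and $E[Y_jf(Y)]=\kappa_k[T,\mathbf 1_j]$, where $\mathbf 1_j$ is the $j$th basis vector. Iterating (b) gives $Ef^2\le C_k\|T\|^2$. Since $E[Z_jf(Y)]=E\partial_jf(Y)=0$,

$$
\kappa_k[T,\mathbf 1_j]^2=(E[X_jf(Y)])^2\le C_k\|T\|^2EX_j^2 .
$$

Maximize over unit $T$ and sum over $j$. $\square$

### A.2 Two moment-matching bounds

The first bound matches moments without independence across coordinates.

**Lemma 3.** (One-sided perturbations) Let $\theta\in\Omega$ be fixed. Let $(X,\xi)$ be random, with $\theta-X\in\Omega$, $\xi\in K$ and $\bar\xi=E\xi$. For $\sigma\ge L$ and $\Delta>0$,

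$$
\begin{aligned}
\frac{\operatorname{Cov}(X,\xi)}{(L+1)^3}\le{}&D(\theta,\bar\xi)+ED(\theta-X,\bar\xi)+12\sigma R\\
&+2\sqrt{\operatorname{Var}X}\,\Big\{\operatorname{Var}\xi-\operatorname{mmse}_\xi(\Delta)+\frac{2\operatorname{Var}X}{\sigma^2\Delta}\Big\}^{1/2}.
\end{aligned}
$$

*Proof of Lemma 3.* By approximation, assume that $X$ is finitely supported. Steps 1–3 treat a $\sigma$-regular $X$ and do not need the last term.

*1. A path of priors.* Let $N=L+1$ and take independent copies $(X_i,\xi_i)$, $0\le i<N$. Define

$$
\alpha_i(\phi)=\frac{\cos(\phi+2\pi i/N)-\cos(\pi/N)}{2N},\qquad\Theta_\phi=\frac{\theta+\sum_i\alpha_i(\phi)X_i}{4\sigma}.
$$

Both $\Theta_\phi$ and its derivative $\dot\Theta_\phi$ lie in $[-1,1]^d$. Shifting $\phi$ by $2\pi/N$ permutes the copies. A trigonometric polynomial of degree at most $L$ with this period is constant. Thus the moments of $\Theta_\phi$ up to order $L$ do not depend on $\phi$. Neither does

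$$
t=\frac1{16}\sum_i\alpha_i^2\le\frac1{16N}.
$$

The vector $Y_\phi=\Theta_\phi+\sqrt tZ$ has the law obtained by replacing each $X_i$ with $X_i+\sigma Z_i$. By Lemma 2(b) and tensorization, it satisfies a Poincaré inequality with constant $2t$.

*2. The mean of $g$ barely changes.* Let $u=\exp(-\frac t2\sum_j\partial_j^2)g$. This polynomial satisfies $Eu(y+\sqrt tZ)=g(y)$. For $y\in[-1,1]^d$, the Hermite expansion gives

$$
E\|\nabla^Nu(y+\sqrt tZ)\|^2=\sum_{i\ge0}\frac{t^i}{i!}\|\nabla^{N+i}g(y)\|^2\le\frac{N!\,R^2}{(1-t)^{N+1}}\le2N!\,R^2 .
$$

Fix $\phi$. Choose a polynomial $P$ of degree at most $L$ with $E\nabla^i(u-P)(Y_\phi)=0$ for $1\le i\le L$, fixing its coefficients from the top degree down. Applying the Poincaré inequality $L$ times gives

$$
E\|\nabla(u-P)(Y_\phi)\|^2\le(2t)^L\cdot2N!\,R^2\le2\cdot8^{-L}R^2 .
$$

Constancy of the moments implies $E\langle\dot\Theta_\phi,\nabla P(Y_\phi)\rangle=0$. Therefore

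$$
\Big|\frac d{d\phi}Eg(\Theta_\phi)\Big|=\big|E\langle\dot\Theta_\phi,\nabla(u-P)(Y_\phi)\rangle\big|\le\sqrt{2d\,8^{-L}}\,R\le R .
$$

Since $|g-h|\le R$ and $E\Theta_\phi$ is constant,

$$
ED(\Theta_0,\bar\xi)\le ED(\Theta_{\pi/N},\bar\xi)+3R .
$$

*3. The mean of $h$ changes.* At $\phi=\pi/N$, every $\alpha_i$ lies in $[-1/N,0]$. So $4\sigma\Theta_{\pi/N}$ is a convex combination of $\theta$ and the points $\theta-X_i$, and

$$
4\sigma ED(\Theta_{\pi/N},\bar\xi)\le D(\theta,\bar\xi)+ED(\theta-X,\bar\xi).
$$

At $\phi=0$, independence gives

$$
4\sigma ED(\Theta_0,\bar\xi)\ge4\sigma E\langle\Theta_0,\xi_0-\bar\xi\rangle=\alpha_0(0)\operatorname{Cov}(X,\xi),
$$

and $\alpha_0(0)\ge N^{-3}$. This proves the regular case, which is trivial when the covariance is negative.

*4. General $X$.* Generate $M$ from $X$ by Lemma 2(a), and apply the regular case conditionally on $M$. Put $\Xi=\operatorname{Cov}(E[X\mid M],E[\xi\mid M])$. Averaging gives

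$$
N^{-3}\{\operatorname{Cov}(X,\xi)-\Xi\}\le D(\theta,\bar\xi)+ED(\theta-X,\bar\xi)+\Xi+12\sigma R .
$$

Now $\Xi^2\le\operatorname{Var}X\cdot\operatorname{Var}E[\xi\mid M]$. Lemma 1 bounds the second factor, because $I(\xi;M)\le\operatorname{Var}X/\sigma^2$. $\square$

The second bound uses independent priors on disjoint blocks of coordinates.

**Lemma 4.** (Disjoint blocks) Let $\psi_1,\dots,\psi_q$ be unit vectors with disjoint supports. Suppose each $\langle\psi_i,x\rangle$ varies over $K$ by at most $\beta>0$. Put $w'=E\max_{x\in K}\sum_iZ_i\langle\psi_i,x\rangle$. Then

$$
R\ge\frac{w'^2}{36L^5q\beta}.
$$

*Proof of Lemma 4.* Let $w''$ be defined like $w'$, with random signs in place of the $Z_i$. Contraction gives $w'/\sqrt L\le w''\le q\beta$. Put $\alpha=w''/(6L^4q\beta)$.

Markov's inequality gives $\|P''\|_\infty\le L^4\|P\|_\infty$ on $[-1,1]$ for polynomials of degree at most $L$. By the Hahn–Banach theorem, there are measures $\lambda^\pm$ on $[-1,1]$, of equal mass $\varepsilon\le\alpha^2L^4$, such that these polynomials satisfy

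$$
\tfrac12\{P(\alpha)+P(-\alpha)\}-P(0)=\int P\,d(\lambda^+-\lambda^-).
$$

Hence the following laws have the same first $L$ moments:

$$
\nu_0=\frac{\delta_0+\lambda^+}{1+\varepsilon},\qquad\nu_1=\frac{\frac12\delta_\alpha+\frac12\delta_{-\alpha}+\lambda^-}{1+\varepsilon}.
$$

Let $\Theta=\sum_iy_i\psi_i\in[-1,1]^d$, with the $y_i$ independent from $\nu_0$ or from $\nu_1$. The $k$th Taylor coefficient of $g$ in one $y_i$ is at most $R/\sqrt{k!}$ in absolute value. Replacing the $y_i$ one at a time gives

$$
|E_1g(\Theta)-E_0g(\Theta)|\le2qR\sum_{k>L}(k!)^{-1/2}\le R .
$$

For a fixed $x_0\in K$,

$$
E_0D(\Theta,x_0)\le\varepsilon q\beta,\qquad E_1D(\Theta,x_0)\ge\alpha w''-2\varepsilon q\beta .
$$

The two means of $\Theta$ agree. Thus $3R\ge\alpha w''-3\alpha^2L^4q\beta=w''^2/(12L^4q\beta)$. $\square$

### A.3 The dichotomy for two-valued coordinates

There are universal $\delta\in(0,1/2]$ and $k_0$ with the following property. Let $\zeta$ be two-valued, centered and of variance one. Let $\ell$ be bounded and centered with $E(\zeta-\ell)^2\le\delta$. Then

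$$
|\kappa_k(\ell)|\ge\delta\quad\text{for some }3\le k\le k_0. \tag{1}
$$

Otherwise, by the method of moments, a sequence of such $\ell$ with $E(\zeta-\ell)^2\to0$ would converge in law to a standard Gaussian. So would the corresponding $\zeta$. This is impossible, because each $\zeta$ has an atom of mass at least $1/2$.

**Lemma 5.** (Few directions give blocks) Let $\xi\in K$ be $\sigma$-regular, with $v=\operatorname{Var}\xi>0$, and let $0<\lambda\le1/2$. Suppose the eigenvalues of its covariance matrix below $\lambda\sigma^2$ sum to at most $\delta v/2$. Then $R\ge c\lambda^CL^{-5}v/\sigma$.

*Proof of Lemma 5.* Rescale so that $\sigma=1$. Put $\zeta=\xi-E\xi$, $v_j=E\zeta_j^2$ and $v(S)=\sum_{j\in S}v_j$. Let $P$ project on the eigenspaces with eigenvalue at least $\lambda$. Set $u_j=P\mathbf 1_j$ and $\ell_j=\langle u_j,\zeta\rangle$.

*1. Good coordinates.* Call $j$ good if $v_j>0$ and $E(\zeta_j-\ell_j)^2\le\delta v_j$. Good coordinates carry variance at least $v/2$. For good $j$ we have $E\zeta_j\ell_j=E\ell_j^2\in[v_j/2,v_j]$. All eigenvalues are at most one by Lemma 2(c), so

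$$
v_j/2\le\|u_j\|^2\le v_j/\lambda .
$$

Let $a_j$ be the distance between the two values of coordinate $j$. Then $E|\zeta_j|=2v_j/a_j$. Hölder's inequality and Lemma 2(c) give

$$
v_j/2\le\|\zeta_j\|_{L^1}^{1/2}\|\zeta_j\|_{L^2}^{1/2}\|\ell_j\|_{L^4}\le C(v_j/a_j)^{1/2}v_j^{1/4}(v_j/\lambda)^{1/2}.
$$

Hence $a_j\le C\sqrt{v_j}/\lambda$.

*2. Strong correlations.* Write $\hat u_j=u_j/\|u_j\|$ and $r_{ij}=\langle\hat u_i,\hat u_j\rangle$. By (1), there are $3\le k\le k_0$ and a set $J$ of good coordinates with $v(J)\ge cv$ such that

$$
|\langle\kappa_k,\hat u_j^{\otimes k}\rangle|\ge\delta\lambda^{k/2}\qquad(j\in J).
$$

Let $J'\subseteq J$ satisfy $v(J')\ge v(J)/2$. Pair $\kappa_k$ with $\sum_{j\in J'}\pm v_j\hat u_j^{\otimes k}$, choosing signs that make each term positive. Lemma 2(c) gives

$$
\delta^2\lambda^kv(J')^2\le Cv\sum_{i,j\in J'}v_iv_j|r_{ij}|^3 .
$$

So some $i\in J'$ has $\sum_{j\in J'}v_j|r_{ij}|^3\ge4\tau$, where $\tau=c\lambda^{k_0}$.

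The $j$th coordinate of $\hat u_i$ is $\|u_j\|r_{ij}$, which gives $\sum_{j\in J'}v_jr_{ij}^2\le2$. The set $S=\{j\in J':|r_{ij}|\ge\tau\}$ therefore satisfies

$$
v(S)\le2/\tau^2,\qquad\|\hat u_i1_S\|^2\ge\tfrac12\sum_{j\in S}v_j|r_{ij}|^3\ge\tau .
$$

Put $\psi=\hat u_i1_S/\|\hat u_i1_S\|$. Then

$$
\operatorname{Var}\langle\psi,\xi\rangle\ge\lambda\|P\psi\|^2\ge\lambda\langle\psi,\hat u_i\rangle^2\ge\lambda\tau .
$$

Also, $\langle\psi,x\rangle$ varies over $K$ by at most $(\sum_{j\in S}a_j^2)^{1/2}\le C/(\lambda\tau)$.

*3. Many blocks.* Start with $J'=J$. Remove such sets $S$ until $v(J')<v(J)/2$. This produces $q\ge cv\tau^2$ unit vectors with disjoint supports. By regularity, the vector $(\langle\psi_i,\xi\rangle)_{i\le q}$ has $\operatorname{mmse}(1)\ge q\lambda\tau/2$. Lemma 1 then gives $w'\ge q\lambda\tau/2$. Lemma 4 gives $R\ge cq\lambda^3\tau^3L^{-5}$. $\square$

**Lemma 6.** (Correlation without prediction) Let $\xi\in K$ satisfy $\operatorname{mmse}_\xi(1/2)\ge\rho>0$ and $\operatorname{Var}\xi\le21\rho$. Let $B\ge1$. Then either $R\ge cB^{-C}L^{-5}\rho$, or $\xi$ can be coupled with a standard Gaussian $\Gamma$ so that

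$$
\mathcal E:=E\langle\Gamma,\xi\rangle\ge\frac{\delta\rho}{16},\qquad I(\xi;\Gamma)\le\frac{\mathcal E}2,\qquad\operatorname{Var}E[\xi\mid\Gamma]\le\frac{\mathcal E}B .
$$

*Proof of Lemma 6.* Let $\Gamma_t$ be a Brownian motion and let $\mu_0$ be the law of $\xi$. On the simplex of laws on $K$, solve

$$
d\mu_t(x)=\mu_t(x)\langle x-m_t,Q_t\,d\Gamma_t\rangle,\qquad Q_t=(\mathrm{Id}+B\Sigma_t)^{-1},
$$

where $m_t$ and $\Sigma_t$ are the mean and covariance matrix of $\mu_t$. The coefficients are smooth, and the solution is a martingale in the simplex. Given the path, draw $\xi$ from $\mu_1$, and set $\Gamma=\Gamma_1$.

For a law $\mu$ with covariance matrix $\Sigma$, put $\Phi(\mu)=\operatorname{tr}\{\Sigma(\mathrm{Id}+B\Sigma)^{-1}\}$. Itô's formula gives $dm_t=\Sigma_tQ_t\,d\Gamma_t$, and the entropy has drift $-\frac12\operatorname{tr}(Q_t\Sigma_tQ_t)$. Since $Q_t\preceq\mathrm{Id}$ and $\Sigma_tQ_t\preceq\mathrm{Id}/B$,

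$$
\mathcal E=\int_0^1E\Phi(\mu_t)\,dt,\qquad I\big(\xi;(\Gamma_t)_{t\le1}\big)\le\frac{\mathcal E}2,\qquad\operatorname{Var}m_1\le\frac{\mathcal E}B .
$$

If $\mathcal E\ge\delta\rho/16$, the second alternative holds.

Otherwise choose $t$ with $E\Phi(\mu_t)<\delta\rho/16$. Decompose $\mu_t$ into $20$-regular laws by Lemma 2(a). The path up to time $t$ and the component label together carry information at most

$$
\mathcal E/2+21\rho/400\le\rho/8 .
$$

By Lemma 1, the components have average variance at least $\rho/2$.

The function $\Phi$ is concave and increasing in $\Sigma$, so the decomposition does not increase its average. Thus $\operatorname{Var}-4\Phi/\delta$ has average at least $\rho/4$. Some component has variance $v\ge\rho/4$ and $\Phi\le\delta v/4$. Its eigenvalues below $1/B$ sum to at most $2\Phi\le\delta v/2$. Lemma 5, with $\sigma=20$ and $\lambda=1/(400B)$, gives the first alternative. $\square$

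### A.4 Restoring a transport inequality

Conditioning a Gaussian law can destroy its transport inequality. The next lemma restores one while controlling a prescribed average.

**Lemma 7.** (Replacement law) Let $\Psi$ be measurable, with $\Psi(\theta)\ge a\|\theta\|^4-a'$ for some $a,a'>0$. Suppose $\mathcal F(\nu_0)+\int\Psi\,d\nu_0<\infty$. Then there is a law $\nu$ such that

$$
\tfrac12\mathcal F(\nu)+\int\Psi\,d\nu\le\mathcal F(\nu_0)+\int\Psi\,d\nu_0
$$

and $W_2^2(\nu',\nu)\le4\operatorname{KL}(\nu'\|\nu)$ for all $\nu'$.

*Proof of Lemma 7.* Minimize

$$
\mathcal J(\nu)=\mathcal F(\nu)-\operatorname{KL}(\nu\|\gamma)+\int\Psi\,d\nu .
$$

By (F2), $\mathcal J(\nu)\ge\frac12\mathcal F(\nu)+\int\Psi\,d\nu$. A minimizing sequence therefore has bounded fourth moments, and the square roots of its Lebesgue densities are bounded in $H^1(\mathbb R^d)$.

By the Rellich and Sobolev theorems, a subsequence of the densities converges almost everywhere, in $L^1$, and in $L^p$ for some $p>1$. Together with the moment bound, this makes the second moments and the entropies converge, so the divergences from $\gamma$ converge. The other two terms are lower semicontinuous. Thus a minimizer $\nu$ exists, and it satisfies the first claim.

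Let $f$ be a density as in (F3). For small $t$, put $f_1=f$ and $f_2=(1-tf)/(1-t)$, with weights $t_1=t$ and $t_2=1-t$. Since $\sum_it_if_i=1$, the cross terms cancel:

$$
0\le\sum_it_i\mathcal J(f_i\nu)-\mathcal J(\nu)=\sum_it_i\Big\{\int\frac{\|\nabla f_i\|^2}{f_i}\,d\nu-\operatorname{KL}(f_i\nu\|\nu)\Big\}.
$$

The term $i=2$ is $O(t^2)$. Divide by $t$, let $t\to0$, and apply (F3). $\square$

## B Proofs of the main results

*Proof of Theorem 2.*

*1. A nearly optimal point and its scale.* Let $\theta,Z_1,Z_2$ be independent standard Gaussians and let $\eta=L^{-5}$. Put $G=\theta+\eta Z_1$. Let $\xi\in K$ maximize $\langle G+\eta Z_2,x\rangle$. Gaussian regression gives

$$
ED(\theta,\xi)=w-\frac w{\sqrt{1+2\eta^2}}\le\eta^2w,\qquad E\langle Z_2,\xi\rangle=\frac{\eta w}{\sqrt{1+2\eta^2}}\ge\frac{\eta w}2 .
$$

Let $U_s=s\xi+W_s$, with $W$ an independent Brownian motion. Let $\xi_s$ be the conditional mean of $\xi$ given $G$ and $(U_t)_{t\le s}$. Define

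$$
\mathsf m(s)=E\|\xi-\xi_s\|^2,\qquad\omega=\max_{s>0}\sqrt s\,\mathsf m(s).
$$

The maximum exists by (F1). By (F2), data processing and (F1),

$$
E\|E[Z_2\mid G,U_s]\|^2\le2I(\xi;U_s\mid G)=\int_0^s\mathsf m(t)\,dt\le\min\{2\omega\sqrt s,\ 9w^2s\}.
$$

Cauchy–Schwarz now gives

$$
E\langle Z_2,\xi_s\rangle\le9w^2\sqrt s,\qquad E\langle Z_2,\xi_{4s}-\xi_s\rangle\le2\omega,\qquad E\langle Z_2,\xi-\xi_s\rangle\le d/\sqrt s .
$$

Start at $\sqrt s=\eta/(72w)$ and double $\sqrt s$ until it exceeds $8d/(\eta w)$. This takes at most $L/8$ steps. Telescoping gives $\eta w/2\le\eta w/4+\omega L/4$, that is,

$$
w\le L^6\omega. \tag{2}
$$

Rescale $K,g,R$ so that the maximum occurs at $s=1$. Then $\mathsf m(1)=\omega$ and $\mathsf m(1/4)\le2\omega$. Put $\Delta=L^{-22}$. Averaging over $[1/4,1/2]$ yields an $s_0$ in that interval with

$$
\mathsf m(s_0)-\mathsf m(s_0+\Delta)\le8\Delta\omega .
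$$

*2. Fixing the conditional mean.* Write $\bar\xi=\xi_{s_0}$. Let $v(s)$ be the mmse function of the conditional law of $\xi$ given $(G,U_{s_0})$. It is random, and $Ev(s)=\mathsf m(s_0+s)$. With a fresh Gaussian $Z_3$, define

$$
M=(U_{s_0},\ L^{28}\bar\xi+Z_3),\qquad z=E[\bar\xi\mid M].
$$

Lemma 1 gives $E\|\bar\xi-z\|^2\le wL^{-28}$ and $I(G;M)\le2wL^{28}$.

Let $\nu_M$ be the law of $\theta$ given $M$. Because $M$ depends on $\theta$ only through $G$, we have $\nabla\log(d\nu_M/d\gamma)(\theta)=E[Z_1\mid\theta,M]/\eta$. By (F2) and (2),

$$
E\mathcal F(\nu_M)\le2\eta^{-2}I(G;M\mid\theta)\le2\eta^{-2}I(G;M)\le4\omega L^{44}=:F_0 .
$$

Each of the five nonnegative terms in the following sum has expectation at most one:

$$
S=\frac{D(\theta,\bar\xi)}{\omega L^{-4}}+\frac{\|\bar\xi-z\|^2}{\omega L^{-22}}+\frac{v(0)-v(\Delta)}{8\omega L^{-22}}+\frac{v(0)}{2\omega}+L^{40}\operatorname{dist}(\theta,\Omega)^4 .
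$$

Also $Ev(1/2)\ge\mathsf m(1)=\omega$. Hence some value $m$ of $M$ satisfies

$$
\mathcal F(\nu_m)/F_0+E[\,S-7v(1/2)/\omega\mid M=m\,]\le-1 .
$$

Apply Lemma 7 to $\nu_m$ with

$$
\Psi(\theta)=F_0\,E[\,S-7v(1/2)/\omega\mid\theta,\,M=m\,].
$$

The likelihood of $M$ is everywhere positive, so Bayes' formula defines this for every $\theta$. The growth condition holds because $v(1/2)$ is bounded. Let $\nu$ be the resulting law.

From now on, draw $\theta$ from $\nu$, and draw $(G,\xi)$ from its original conditional law given $(\theta,M=m)$. Expectations refer to this new law. The vector $z$ is now constant. Given $(\theta,G)$, the point $\xi$ still has mean $\bar\xi$ and mmse function $v$.

Put $\rho=Ev(1/2)$. Lemma 7 gives $1+\mathcal F(\nu)/(2F_0)+ES\le7\rho/\omega$. Therefore $\rho\ge\omega/7$, and

$$
\begin{gathered}
w\le7\rho L^6,\qquad ED(\theta,\xi)\le7\rho L^{-4},\qquad E\|\bar\xi-z\|^2\le7\rho L^{-22},\\
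E[v(0)-v(\Delta)]\le56\rho L^{-22},\qquad Ev(0)\le14\rho,\\
\mathcal F(\nu)\le56\rho L^{44},\qquad w\,E\operatorname{dist}(\theta,\Omega)\le7\rho L^{-4}.
\end{gathered}\tag{3}
$$

In particular, $\operatorname{Var}\xi\le21\rho$. Since conditioning reduces mmse, $\operatorname{mmse}_\xi(1/2)\ge\rho$.

Apply Lemma 6 with $B=L^{45}$. Its first alternative proves the theorem, by (3). Assume the second alternative, with $\mathcal E\ge\delta\rho/16$.

*3. Removing coarse information about $\xi$.* Let $U=L^7\xi+Z_4$, with $Z_4$ fresh, and let $\widehat\xi(U)=E[\xi\mid U]$. Lemma 1 and (3) give

$$
E\|\xi-\widehat\xi(U)\|^2\le7\rho/L,\qquad I(\theta;U)\le I(\xi;U)\le7\rho L^{13}.
$$

Given $U$, couple $\theta$ optimally with a vector $\theta'$ of law $\nu$. Then $\theta'$ is independent of $U$. The transport inequality of Lemma 7 gives

$$
E\|\theta-\theta'\|^2\le28\rho L^{13}. \tag{4}
$$

*4. The point $\xi$ is far from optimal for $\theta'$.* On a separate space, take the coupling $(\tilde\xi,\Gamma)$ from Lemma 6. Generate $\tilde U$ from $\tilde\xi$ through the channel of Step 3. Generate $\tilde\theta\sim\nu$ from $\Gamma$ alone, by an optimal coupling. Then $E\|\tilde\theta-\Gamma\|^2\le\mathcal F(\nu)$, and

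$$
\operatorname{Cov}(\tilde\theta,\tilde\xi)=\mathcal E+\operatorname{Cov}\big(\tilde\theta-\Gamma,\,E[\tilde\xi\mid\Gamma]\big)\ge\mathcal E-\sqrt{56\rho\mathcal E/L}.
$$

Data processing gives $I(\tilde\theta;\tilde U)\le I(\tilde\theta;\tilde\xi)\le\mathcal E/2$. The transport inequality then gives $\operatorname{Var}E[\tilde\theta\mid\tilde\xi]\le2\mathcal E$. Since $\tilde\theta$ and $\tilde U$ are independent given $\tilde\xi$,

$$
\operatorname{Cov}\big(\tilde\theta,\widehat\xi(\tilde U)\big)\ge\operatorname{Cov}(\tilde\theta,\tilde\xi)-\sqrt{14\rho\mathcal E/L}.
$$

Return to the first space. Given $U$, couple $\theta'$ optimally with a vector $\theta''$ such that $(\theta'',U)$ has the law of $(\tilde\theta,\tilde U)$. Then $\theta''\sim\nu$ and $E\|\theta''-\theta'\|^2\le2\mathcal E$. Independence of $\theta'$ and $U$ gives

$$
\begin{aligned}
E\langle\theta''-\theta',\xi\rangle
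&=\operatorname{Cov}\big(\tilde\theta,\widehat\xi(\tilde U)\big)+E\langle\theta''-\theta',\xi-\widehat\xi(U)\rangle\\
&\ge\mathcal E-C\sqrt{\rho\mathcal E/L}\ \ge\ \mathcal E/2 .
\end{aligned}
$$

Finally, $Eh(\theta')=Eh(\theta'')\ge E\langle\theta'',\xi\rangle$. Hence

$$
ED(\theta',\xi)\ge\mathcal E/2\ge\delta\rho/32. \tag{5}
$$

*5. The mean $\bar\xi$ stays nearly optimal.* Replace $\theta$ and $\theta'$ by their projections $\vartheta$ and $\vartheta'$ on $\Omega$. By (3), each expected value of $D$ changes by at most $C\rho L^{-4}$.

Put $X=\vartheta-\vartheta'$. The two projections have the same law, so $EX=0$ and $Eh(\vartheta)=Eh(\vartheta')$. Projection is a contraction, so (4) bounds $E\|X\|^2$. Thus

$$
|E\langle X,\bar\xi\rangle|=|E\langle X,\bar\xi-z\rangle|\le14\rho L^{-4}.
$$

It follows that

$$
ED(\vartheta',\bar\xi)=ED(\vartheta,\bar\xi)+E\langle X,\bar\xi\rangle\le C\rho L^{-4}.
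$$

On the other hand, (5) gives

$$
E\operatorname{Cov}(X,\xi\mid\theta,G)=ED(\vartheta',\xi)-ED(\vartheta',\bar\xi)\ge\delta\rho/32-C\rho L^{-4}.
$$

Apply Lemma 3 conditionally on $(\theta,G)$, at the point $\vartheta$, with $\sigma=L^{29}$ and $\Delta=L^{-22}$. By Cauchy–Schwarz, (3) and (4), its last term has expectation at most

$$
2\sqrt{28\rho L^{13}}\sqrt{56\rho L^{-22}+56\rho L^{-23}}\le C\rho L^{-4}.
$$

Taking expectations in Lemma 3 therefore gives

$$
\frac{\delta\rho}{32(L+1)^3}\le C\rho L^{-4}+12L^{29}R .
$$

For $L_0$ large, this yields $R\ge c\rho L^{-32}\ge cwL^{-38}$. $\square$

*Proof of Theorem 1.*

*1. The width term.* Let $T$ be an estimator of $V_b$ with worst-case mean squared error $R^2$. By Jensen's inequality, we may assume it is not randomized. For $\theta\in[-1,1]^d$, set

$$
\mu_{0j}=\frac12,\qquad\mu_{1j}=\frac12+\frac{\theta_j}{4\sqrt{np_j}}\ \ (j\in F),\qquad\mu_{1j}=\frac12\ \ (j\notin F).
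$$

All means lie in $[1/4,3/4]$. Moreover, $V_b=\frac12+h(\theta)$ for

$$
K=\Big\{\big(\tfrac14\sqrt{p_j/n}\;\pi_j1\{j\in F\}\big)_{j\le d}:\ \pi\in\Pi_b\Big\}.
$$

Each coordinate takes at most two values on $K$, and its width is $\mathsf w_n(b)/4$. The function $g(\theta)=E_\theta T-\frac12$ is a polynomial, and $|g-h|\le R$ on the cube.

The likelihood ratio of $\theta+y$ to $\theta$ is $\prod_i(1+\langle y,S_i\rangle)$. Here $S_i=0$ if $X_i\notin F$, and otherwise

$$
S_i=\frac{A_i(Y_i-\mu_{1X_i})}{\mu_{1X_i}(1-\mu_{1X_i})}\cdot\frac{\mathbf 1_{X_i}}{4\sqrt{np_{X_i}}}.
$$

The $S_i$ are independent and centered, with covariance matrix at most $\mathrm{Id}/n$. For a symmetric tensor $H$ of order $k\ge1$,

$$
\langle\nabla^kg(\theta),H\rangle=k!\sum_{i_1<\dots<i_k}E_\theta\big[T\,\langle H,S_{i_1}\otimes\dots\otimes S_{i_k}\rangle\big].
$$

The inner products on the right are centered and mutually orthogonal. Each has second moment at most $n^{-k}\|H\|^2$. Hence

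$$
\|\nabla^kg(\theta)\|^2\le(k!)^2\binom nkn^{-k}\operatorname{Var}_\theta T\le k!\,R^2 .
$$

Theorem 2 gives $R\ge c\,\mathsf w_n(b)/\log^C(ed)$.

*2. The parametric term.* Compare the model in which all means equal $1/2$ with the model in which all means equal $1/2+1/(8\sqrt n)$. The values differ by $1/(8\sqrt n)$. The Kullback–Leibler divergence between the sample laws is at most $1/16$. The two-point testing bound gives $\mathfrak E_n(b)\ge cn^{-1/2}$.

*3. The upper bounds.* The inequality $\mathfrak E_n(b)\le\mathfrak E_n^{\rm curve}(b)$ is immediate. Let $\mathcal D=\max_{\Pi_b}|\widehat W-W|$. The plug-in curve has error at most $\mathcal D$ on $[0,b]$. The plug-in policy has regret at most $2\mathcal D$.

Cells outside $F$ contribute bias at most $r_n$. The centered average of the $\phi_{0i}$ has $L^2$ norm at most $1/(\epsilon\sqrt n)$. For the remaining process, apply Gaussian symmetrization and then contraction conditionally on the records. With $N_j$ the count in cell $j$, its maximum has $L^2$ norm at most

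$$
\frac C{\epsilon\sqrt n}\Big(E\max_{j\in F}\frac{N_j}{np_j}\Big)^{1/2}\,\Big\|\max_{\pi\in\Pi_b}\Big|\sum_{j\in F}\sqrt{p_j}\,\pi_jZ_j\Big|\Big\|_{L^2}.
$$

For $j\in F$ we have $E\exp\{N_j/(np_j)\}\le\exp(e-1)$, so the expected maximum is at most $C\log(ed)$. Since $0\in\Pi_b$, symmetry and (F2) bound the last norm by $2\sqrt n\,\mathsf w_n(b)+1$. This proves the stated bound on $\|\mathcal D\|_{L^2}$. $\square$

*Proof of Corollary 1.* For every $n'\ge n$, we have $r_{n'}=0$ and $\mathsf w_{n'}(b)=\sqrt{n/n'}\,\mathsf w_n(b)$. The first two claims follow by comparing the upper and lower bounds of Theorem 1. For the third, Sudakov's inequality gives $\mathsf w_n(b)\ge c\sqrt{\delta\log M/n}$. $\square$

## References

[S] Source manuscript on the minimax risk of the budget-value curve for a discrete covariate alphabet. Its Theorem 1 is titled "Matched curve minimax frontier."

Anantharam, V., Gohari, A., Kamath, S., and Nair, C. (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

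Andrews, I., Kitagawa, T., and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics* 139.

Athey, S., and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89.

Bastani, H., Bastani, O., and Chen, S. (2026). A hierarchy of policy learning problems. arXiv:2607.03385.

Blais, E., Ferreira Pinto Jr., R., and Harms, N. (2021). VC dimension and distribution-free sample-based testing. *STOC*. arXiv:2012.03923.

Bobkov, S., Gentil, I., and Ledoux, M. (2001). Hypercontractivity of Hamilton–Jacobi equations. *Journal de Mathématiques Pures et Appliquées* 80.

Cai, T., and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Collier, O., Comminges, L., and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45.

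Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176.

Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Mathematica* 256.

Goldreich, O., Goldwasser, S., and Ron, D. (1998). Property testing and its connection to learning and approximation. *Journal of the ACM* 45.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51.

Kitagawa, T., and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

Kong, W., and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

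Kong, W., Valiant, G., and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.

Kothari, P., and Livni, R. (2018). Agnostic learning by refuting. *ITCS*. arXiv:1709.03871.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Ledoux, M., and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, J., Kong, W., Pacchiano, A., Muthukumar, V., and Brunskill, E. (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Liu, A., and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.

Otto, F., and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis* 173.

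Rothaus, O. (1981). Logarithmic Sobolev inequalities and the spectrum of Schrödinger operators. *Journal of Functional Analysis* 42.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Volume II. Springer.

Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.
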